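# Exact Constants in Oracle Inequalities for Kernel Based Bootstrap Two-sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregated kernel tests of Fromont, Laurent, Lerasle and Reynaud-Bouret (2012) for two Poisson processes, two i.i.d. samples, or two regression samples. We first prove that, for every square integrable kernel and at every intensity, the expected conditional log-Laplace transform of the wild bootstrapped statistic is at most that of its Gaussian chaos limit. We deduce sharper oracle inequalities for the unmodified tests in all three models. For a projection kernel of dimension $D$ used at level $e^{-x}$, the known term of order $x\sqrt D$ becomes $\sqrt{Dx}+x$, with explicit constants and no condition on the basis. When no observation dominates the kernel matrix and the sample sizes are balanced, the leading term is exactly the Chernoff bound for a chi-square variable. In the Poisson model, we show that no test can improve its constant.

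**Keywords:** Two-sample problem, kernel methods, wild bootstrap, permutation test, aggregation methods, oracle inequality, Gaussian chaos.

## 1. Introduction

We consider the problem of deciding whether two independent sets of observations, governed by functions $s_1$ and $s_2$, satisfy $s_1=s_2$. Fromont, Laurent, Lerasle and Reynaud-Bouret (2012), hereafter FLLR, proposed to calibrate kernel statistics by an exact bootstrap, and to aggregate the resulting tests with weights $w_m$.

Their main result, Theorem 5, concerns Poisson processes. Set $\Delta=s_1-s_2$, $V=\|s_1+s_2\|_\infty$ and $x_m=w_m+\ln(1/\alpha)$. For projection kernels onto spaces $S_m$ of dimension $D_m$, it guarantees power $1-\beta$ at level $\alpha$ when

$$\|\Delta\|_2^2\ge\inf_m\left\{\|\Delta-\Pi_{S_m}\Delta\|_2^2+\frac{4+2\sqrt2\,\kappa\,(x_m+\ln2)}{n\sqrt\beta}\,V\sqrt{D_m}\right\}+\frac{8V}{\beta n},\tag{1}$$

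where $\kappa$ is an unspecified constant. A similar condition covers approximation kernels.

The product of $x_m$ and a Hilbert–Schmidt norm is also present in Fromont et al. (2013), and in the extensions to permutation tests of Kim et al. (2022) and Schrab et al. (2023); see Schrab (2025) for a survey. It costs a factor $\ln\ln n$ in adaptive rates, a loss still found in Hagrass and Sriperumbudur (2026). For rich collections it costs a power of $n$.

In Gaussian models the right order is $\sqrt{D_mx_m}+x_m$ (Baraud et al., 2003), and adaptation costs only $\sqrt{\ln\ln n}$ (Spokoiny, 1996). English et al. (2026) reach this last rate for two samples, with a different statistic and sufficiently smooth Sobolev alternatives.

The usual tools do not give the Gaussian order for a general kernel. The inequality of Giné et al. (2000) contains additional sup-norm terms. Inequalities of Hanson–Wright type (see Zou et al., 2026, for permutations) involve the operator norm of the observed kernel matrix, which can be far larger than its population counterpart.

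Our first contribution is a comparison, with constant one and no remainder, between the wild bootstrap and its Gaussian limit (Theorem 1). To our knowledge this inequality is new. Its proof adapts the doubling argument used to identify Gaussian extremizers (Lieb, 1990; Carlen, 1991; Geng and Nair, 2014), by means of the duplicated spins of Percus (1975).

The second and main contribution is Theorem 5, which applies to the tests of FLLR in all three of their models. For arbitrary kernels, it replaces $x_m\sqrt{D_m}$ by $\sqrt{D_mx_m}+x_m$. For projection kernels it also gives the variance term

$$(1+\eta_m)^2\,\frac Vn\,Q_{D_m}(x_m)$$

in the Poisson model. Here $Q_D(x)\le2\sqrt{Dx}+2x$ is the Chernoff bound on the $1-e^{-x}$ quantile of $\chi^2_D-D$. The remainder $\eta_m$ is explicit, and it is small when $x_m$ is large and no row of the kernel matrix dominates.

The third contribution is optimality. No test can improve the constant in front of $Q_{D_m}(x_m)$ (Theorem 6). When a row may dominate, the factor $\beta^{-1/2}$ is unavoidable for the tests of FLLR, and we find its best constant (Proposition 4).

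Section 2 describes the models and Section 3 the single tests. Section 4 studies their errors, and Section 5 deals with aggregation. Proofs are in the appendices.

## 2. Two-sample problems

We observe two independent sets $Z^{(1)}$ and $Z^{(2)}$ in a space $\mathcal Z$, and we test $(H_0)$ "$s_1=s_2$". The pooled set is $Z=\{Z_1,\dots,Z_N\}$.

**A Poisson process model.** $Z^{(j)}$ is a Poisson process with intensity measure $nP_j$, where $dP_j=s_j\,d\nu$, $\nu$ is non-atomic and $\sigma$-finite, and $s_j\in\mathbb L^1(\nu)$. We set $v=s_1+s_2$.

**A density model.** $Z^{(j)}$ is an i.i.d. sample of size $n_j$ from $dP_j=s_j\,d\nu$. Again $v=s_1+s_2$.

**A heteroscedastic regression model.** $Z^{(j)}$ is an i.i.d. sample of size $n_j$ from the law $P_j$ of $(X,Y)$, where $Y=s_j(X)+\sigma(X)\xi$. The law of $(X,\xi)$ does not depend on $j$, and $\mathbb E[\xi|X]=0$, $\mathbb E[\xi^2|X]=1$. Here $\nu$ is the law of $X$ and $v=s_1^2+s_2^2+2\sigma^2$.

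In each model, $P=P_1+P_2$, $\Delta=s_1-s_2$, and $V=\|v\|_\infty$ is assumed finite. Norms and scalar products of functions refer to $\nu$. In the Poisson model we put $\bar n=n$ and $\gamma=1$. In the other two we assume $\min(n_1,n_2)>16$ and put

$$n=\min(n_1,n_2),\qquad\bar n=\max(n_1,n_2),\qquad\gamma=\frac{\bar n/n}{1-4/\sqrt n}.$$

## 3. Single kernel tests

### 3.1. Kernels and their Gaussian limits

Let $K$ be a symmetric kernel, and write $K\diamond f=\int K(\cdot,z)f(z)\,d\nu_z$. Our only assumption on $K$ is

$$C_K=\iint K^2(z,z')\,v(z)v(z')\,d\nu_z\,d\nu_{z'}<\infty .$$

The quantities $\theta_K=\langle K\diamond\Delta,\Delta\rangle$ and $A_K=\int(K\diamond\Delta)^2v\,d\nu$ are then finite.

Let $\tilde K=K$ in the first two models, and $\tilde K((X,Y),(X',Y'))=YY'K(X,X')$ in the third. Let $(\ell_k)$ be the nonzero eigenvalues of the integral operator $\tilde K$ on $\mathbb L^2(P)$. They are also those of $\sqrt v\,K\sqrt v$ on $\mathbb L^2(\nu)$. In the regression model, this is because $f\mapsto Yf(X)$ is an isometry from $\mathbb L^2(v\,d\nu)$ into $\mathbb L^2(P)$. Thus $C_K=\sum_k\ell_k^2$, and we set $L_K=\max(0,\sup_k\ell_k)\le\sqrt{C_K}$.

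Let $\phi(u)=-u-\frac12\ln(1-2u)$. For $0<\lambda<1/(2L_K)$ and $x>0$, define

$$\Lambda_K(\lambda)=\sum_k\phi(\lambda\ell_k),\qquad Q_K(x)=\inf_{0<\lambda<1/(2L_K)}\frac{x+\Lambda_K(\lambda)}\lambda .$$

The function $\Lambda_K$ is the log-Laplace transform of $\sum_k\ell_k(g_k^2-1)$, where the $g_k$ are i.i.d. standard Gaussian. As in Laurent and Massart (2000), the inequality $\phi(u)\le u^2/(1-2u_+)$ gives

$$\Lambda_K(\lambda)\le\frac{\lambda^2C_K}{1-2\lambda L_K},\qquad Q_K(x)\le2\sqrt{C_Kx}+2L_Kx.\tag{2}$$

When there are $D$ eigenvalues, all equal to one, we write $Q_D(x)$. By Legendre duality, it is the positive root $t$ of

$$t-D\ln(1+t/D)=2x .$$

The function $Q_D$ is concave, and

$$2\max(\sqrt{Dx},x)\le Q_D(x)\le2\sqrt{Dx}+2x.\tag{3}$$

*Example 1.* Let $K$ be the kernel of the orthogonal projection $\Pi_S$ onto any $D$-dimensional subspace $S$ of $\mathbb L^2(\nu)$. There are at most $D$ eigenvalues $\ell_k$, all in $(0,V]$. Hence $C_K\le V^2D$, $L_K\le V$ and $Q_K\le VQ_D$.

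*Example 2.* Let $\nu$ be the Lebesgue measure on $\mathbb R^d$, and let $K$ be built from an even approximation kernel $k\in\mathbb L^2$ with bandwidths $h_1,\dots,h_d$. Then $C_K\le V\|v\|_1\|k\|_2^2/\prod_ih_i$. By Young's inequality, $L_K\le V\|k\|_1$ for all bandwidths.

### 3.2. Statistics and critical values

Let $G$ be the $N\times N$ matrix with $G_{ij}=\tilde K(Z_i,Z_j)$ for $i\ne j$, and $G_{ii}=0$.

In the Poisson model, let $\varepsilon^0_i=1$ on $Z^{(1)}$ and $\varepsilon^0_i=-1$ on $Z^{(2)}$. Let $\varepsilon$ be a vector of i.i.d. Rademacher signs, independent of the data. The statistic and its bootstrapped version are

$$U_K=\frac1n(\varepsilon^0)^\top G\varepsilon^0,\qquad U_K^*=\frac1n\varepsilon^\top G\varepsilon .$$

In the other two models, define for disjoint index sets $I_1,I_2$

$$U(I_1,I_2)=n\left[\frac{\sum_{I_1\times I_1}G_{ij}}{|I_1|(|I_1|-1)}+\frac{\sum_{I_2\times I_2}G_{ij}}{|I_2|(|I_2|-1)}-\frac{2\sum_{I_1\times I_2}G_{ij}}{|I_1||I_2|}\right].$$

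Then $U_K$ is the value of $U$ at the observed partition, and $U_K^*$ is its value at a uniform random partition with $|I_j|=n_j$. Up to deterministic factors, these are the statistics of FLLR (see their Appendix B).

The critical value and the test are

$$q_{K,1-u}=\inf\{t:\ \mathbb P(U_K^*>t\,|\,Z)<u\},\qquad\Phi_{K,\alpha}=\mathbf 1_{U_K>q_{K,1-\alpha}}.$$

This is the largest conditional $(1-u)$ quantile, so our power guarantees hold for the other conventions too.

## 4. Errors of the single tests

### 4.1. First kind error and size of the critical values

Under $(H_0)$ and given $Z$, the observed labels have the same law as the resampled ones (FLLR, Section 4.1 and Appendix C). So $\Phi_{K,\alpha}$ has level $\alpha$. Its power depends on the size of the critical value, which we control through the following result.

**Theorem 1.** *Let $P$ be any finite measure and $\tilde K\in\mathbb L^2(P\otimes P)$ any symmetric kernel, with $L_K$ and $\Lambda_K$ defined from its eigenvalues as above. Let $n>0$, and let $Z$ be a Poisson process with intensity measure $nP$. For $0<\lambda<1/(2L_K)$,*

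$$\mathbb E\left[\ln\mathbb E\Big[\exp\Big(\frac\lambda n\sum_{i\ne j}\tilde K(Z_i,Z_j)\varepsilon_i\varepsilon_j\Big)\,\Big|\,Z\Big]\right]\le\Lambda_K(\lambda).$$

The conditioning is essential. Already for $\tilde K\equiv1$, the unconditional Laplace transform is infinite at every $\lambda>0$.

We measure the influence of a single observation by

$$R_K^2=\frac1{\bar n^2}\,\mathbb E\Big[\max_i\sum_jG_{ij}^2\Big]\le C_K .$$

**Proposition 2.** *In each of the three models, for all $(s_1,s_2)$, $x>0$ and $\beta\in(0,1)$,*

$$\mathbb P_{s_1,s_2}\big(q_{K,1-e^{-x}}>\gamma\,\Gamma_K(x,\beta)\big)\le\beta,$$

*where*

$$\Gamma_K(x,\beta)=\min\left\{2\sqrt{\frac{C_Kx}\beta}+2L_Kx,\ \ \left(\sqrt{Q_K(x)}+\sqrt{\frac{6R_K\sqrt x}\beta}\right)^2\right\}.$$

### 4.2. Second kind error

**Proposition 3.** *Let $x=\ln(1/\alpha)$ and $\beta_1,\beta_2\in(0,1)$. In each of the three models, if*

$$n\theta_K>\gamma\,\Gamma_K(x,\beta_1)+2\sqrt{\frac{nA_K+C_K}{\beta_2}},\tag{4}$$

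*then $\mathbb P_{s_1,s_2}(\Phi_{K,\alpha}=0)\le\beta_1+\beta_2$.*

Over all kernels, the term $2\sqrt{C_Kx/\beta}$ cannot be improved.

**Proposition 4.** *Let $\epsilon\in(0,1)$ and $0<\beta\le\epsilon(1-\epsilon)$. For every large enough $x=\ln(1/\alpha)$, there are a Poisson model and a kernel $K$ with $V=L_K=1$ and $C_K\ge x^2$ such that*

$$n\theta_K=nA_K=(1-\epsilon)\,2\sqrt{C_Kx/\beta}\qquad\text{and}\qquad\mathbb P_{s_1,s_2}(\Phi_{K,\alpha}=0)>\beta .$$

In this example, $L_Kx$ and $\sqrt{nA_K+C_K}$ are $o(\sqrt{C_Kx})$. So (4), with $\beta_1$ close to $\beta$, is sharp in both the constant $2$ and the power of $\beta$. The example also shows that the term involving $R_K$ cannot be dropped from the second bound in $\Gamma_K$.

## 5. Aggregated tests

### 5.1. The aggregation procedure

Let $\{K_m,m\in\mathcal M\}$ be a finite collection of kernels as in Section 3.1. We replace the subscript $K_m$ by $m$. Let the weights $w_m\ge0$ satisfy $\sum_me^{-w_m}\le1$, and set $x_m=w_m+\ln(1/\alpha)$. Following FLLR, define

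$$u_\alpha=\sup\Big\{u>0:\ \mathbb P\big(\exists m,\ U_m^*>q_{m,1-ue^{-w_m}}\,\big|\,Z\big)\le\alpha\Big\},$$

where the same resampled labels are used for all $m$. The test $\Phi_\alpha$ rejects when $U_m>q_{m,1-u_\alpha e^{-w_m}}$ for some $m$.

The quantiles are left-continuous step functions of $u$. The supremum is therefore attained, and $\Phi_\alpha$ has level $\alpha$. A union bound gives $u_\alpha\ge\alpha$, so that

$$\Phi_\alpha\ge\Phi_{K_m,e^{-x_m}}\quad\text{for every }m.\tag{5}$$

### 5.2. Oracle type inequalities

**Theorem 5.** *Let $\alpha,\beta\in(0,1)$. In each of the three models, $\Phi_\alpha$ has level $\alpha$, and $\mathbb P_{s_1,s_2}(\Phi_\alpha=0)\le\beta$ in each of the following cases.*

*Case 1. The kernels are arbitrary, and*

$$\|\Delta\|_2^2>\inf_{m\in\mathcal M}\left\{\|\Delta-K_m\diamond\Delta\|_2^2+\frac{4\gamma}n\left((1+\sqrt{x_m})\sqrt{\frac{2C_m}\beta}+L_mx_m\right)\right\}+\frac{8V}{\beta n}.\tag{6}$$

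*The bias term is read as $+\infty$ if $K_m\diamond\Delta\notin\mathbb L^2(\nu)$.*

*Case 2. Each $K_m$ is the projection kernel onto an arbitrary subspace $S_m$ of dimension $D_m\ge1$, and*

$$\|\Delta\|_2^2>\inf_{m\in\mathcal M}\left\{\|\Delta-\Pi_{S_m}\Delta\|_2^2+(1+\eta_m)^2\,\frac{\gamma V}n\,Q_{D_m}(x_m)\right\},\tag{7}$$

*where*

$$\eta_m=\frac4{\sqrt\beta}\left(x_m^{-1/4}+\Big(\frac{R_m}{V\sqrt{D_m}}\Big)^{1/2}\right).$$

**Comments.**

1. Since $L_m\le\sqrt{C_m}$, Case 1 together with Examples 1 and 2 recovers both cases of Theorem 5 of FLLR, up to the value of $\kappa$. For projections, the variance term is smaller than in (1) by a factor of order at least $\min(\sqrt{x_m},\sqrt{D_m})$. No relation between $n$, $D_m$ and $x_m$ is needed. The kernels may be unbounded, and the regression noise needs only two moments.

2. Fix $\alpha,\beta,V$, and let $\gamma$ be bounded. Take any dictionary of $p\ge2$ functions in $\mathbb L^2(\nu)$, and give the weight $D\ln(2p)$ to each span of $D$ of them. For $\Delta$ in such a span, (1) requires $n\|\Delta\|_2^2$ of order $D^{3/2}\ln p$, whereas (6) requires $D\ln p$.

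   Similarly, take $D_m=2^m$ and $w_m=2\ln(m+1)$ for $1\le m\le2\log_2n$, with squared bias $O(D_m^{-2\delta})$. The separation rate $(\ln\ln n/n)^{2\delta/(4\delta+1)}$ given by (1) becomes $(\sqrt{\ln\ln n}/n)^{2\delta/(4\delta+1)}$, for every $\delta>0$.

3. The remainder in (7) is easy to bound in the Poisson and density models. Let $B_m=\sup_zK_m(z,z)$. Then $|K_m|\le B_m$ and $\int K_m^2(z,\cdot)\,dP\le VB_m$. Bounding the square of a maximum by the sum of squares gives $R_m^4\le C_m(VB_m/n+B_m^2/n^2)$, hence

$$\Big(\frac{R_m}{V\sqrt{D_m}}\Big)^4\le\frac{B_m}{nVD_m}+\frac{B_m^2}{n^2V^2D_m}.$$

   For fixed $\beta$ and $V$, we thus have $\eta_m\to0$ whenever $x_m\to\infty$ and $B_m=o(n\sqrt{D_m})$. For the usual nested Haar or Fourier spaces, the last condition is $D_m=o(n^2)$. The leading term of (7) is then free of $\beta$.

4. In the density and regression models, $\gamma\to1$ when $n\to\infty$ and $n_1/n_2\to1$. We do not claim sharp constants for unbalanced samples.

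### 5.3. Optimality of the leading term

**Theorem 6.** *Let $\alpha+\beta<1$ and $\epsilon\in(0,1)$. There exists $x_0$, depending only on $\epsilon$ and $1-\alpha-\beta$, with the following property.*

*Consider the Poisson model with $\nu$ finite, and fix $V>0$. Let $\{S_m,m\in\mathcal M\}$ be finitely many mutually orthogonal spaces of bounded functions, of any dimensions $D_m\ge1$. Assume that $\sum_me^{-w_m}=1$ and $\min_mx_m\ge x_0$. Then, for all large enough $n$, every level $\alpha$ test has second kind error larger than $\beta$ at some $(s_1,s_2)$ such that, for some $m$,*

$$s_1+s_2\equiv V,\qquad\Delta\in S_m,\qquad\|\Delta\|_2^2=(1-\epsilon)\frac VnQ_{D_m}(x_m).$$

For the same collections, Comment 3 shows that (7) guarantees power $1-\beta$ with $1+\epsilon$ in place of $1-\epsilon$, once $\min_mx_m$ and then $n$ are large enough. The leading term of (7) is therefore exact, whatever the ratios $x_m/D_m$.

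## Appendix A. Proof of Theorem 1

For a symmetric matrix $M$ with zero diagonal, let

$$F(M)=\ln\mathbb E_\varepsilon\exp(\varepsilon^\top M\varepsilon).$$

This function is convex and nonnegative, and $|F(M)-F(M')|\le\sum_{i,j}|M_{ij}-M'_{ij}|$.

Let $G_t$ be the kernel matrix of a Poisson process with intensity $tP$, and set $f(t)=\mathbb EF(\lambda G_t/t)<\infty$. We must prove that $f(n)\le\Lambda_K(\lambda)$.

**Step 1: $f(t)\le f(2t)$.** Take a Poisson process with intensity $2tP$, and two independent Rademacher vectors $\varepsilon,\varepsilon'$ on its points. Put $\zeta_i=\varepsilon_i\varepsilon_i'$. Then $\varepsilon$ and $\zeta$ are independent Rademacher vectors, and

$$\varepsilon_i\varepsilon_j+\varepsilon_i'\varepsilon_j'=2\varepsilon_i\varepsilon_j\mathbf 1_{\zeta_i=\zeta_j}.$$

Let $G^+$ and $G^-$ be the principal submatrices of $G_{2t}$ indexed by $\{\zeta_i=1\}$ and $\{\zeta_i=-1\}$. Given $\zeta$, the signs $\varepsilon_i$ on these two sets are independent. Therefore

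$$\exp\Big(2F\Big(\frac{\lambda G_{2t}}{2t}\Big)\Big)=\mathbb E_\zeta\exp\Big(F\Big(\frac{\lambda G^+}t\Big)+F\Big(\frac{\lambda G^-}t\Big)\Big).$$

By Jensen's inequality,

$$2F\Big(\frac{\lambda G_{2t}}{2t}\Big)\ge\mathbb E_\zeta\Big[F\Big(\frac{\lambda G^+}t\Big)+F\Big(\frac{\lambda G^-}t\Big)\Big].$$

By thinning, each of the two sets of points is a Poisson process with intensity $tP$. Taking expectations gives $f(2t)\ge f(t)$.

**Step 2: bounded kernels of finite rank.** Assume that $\tilde K=\sum_{k\le r}\ell_k\,\varphi_k\otimes\varphi_k$, where the $\varphi_k$ are bounded and orthonormal in $\mathbb L^2(P)$. Let $t\to\infty$ along $2^jn$. By Step 1, it is enough to show that $\limsup f(t)\le\Lambda_K(\lambda)$.

With $\varphi=(\varphi_k)_{k\le r}$, put

$$S_t=t^{-1/2}\sum_i\varepsilon_i\varphi(Z_i),\qquad\Sigma_t=t^{-1}\sum_i\varphi(Z_i)\varphi(Z_i)^\top .$$

Then

$$T_t:=t^{-1}\varepsilon^\top G_t\varepsilon=\sum_k\ell_k\big(S_{t,k}^2-\Sigma_{t,kk}\big).$$

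The process is a superposition of $2^j$ i.i.d. processes. By the central limit theorem and the law of large numbers, $T_t$ converges in law to $\sum_k\ell_k(g_k^2-1)$.

Choose $\delta>0$ with $2\lambda L_K(1+\delta)^2<1$, and let $E_t=\{\|\Sigma_t-I\|_{\rm op}\le\delta\}$. Chernoff's bound for the entries of $\Sigma_t$ shows that $\mathbb P(E_t^c)$ decays exponentially in $t$. Since $F(\lambda G_t/t)\le\lambda\|\tilde K\|_\infty N^2/t$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[F(\lambda G_t/t)\mathbf 1_{E_t^c}\big]=O(t)\,\mathbb P(E_t^c)^{1/2}\longrightarrow0.$$

Let $g$ be standard Gaussian in $\mathbb R^r$, and $a=(1+\delta)\lambda L_K$. On $E_t$, the inequality $\cosh u\le e^{u^2/2}$ yields

$$\mathbb E_\varepsilon e^{a|S_t|^2}=\mathbb E_g\mathbb E_\varepsilon e^{\sqrt{2a}\,g^\top S_t}\le\mathbb E_ge^{a(1+\delta)|g|^2}<\infty .$$

On $E_t$ we also have $T_t\le L_K|S_t|^2+(1+\delta)\sum_k|\ell_k|$. The variables $e^{\lambda T_t}\mathbf 1_{E_t}$ are thus bounded in $\mathbb L^{1+\delta}$, so their expectations converge to $e^{\Lambda_K(\lambda)}$. Jensen's inequality concludes this step:

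$$\mathbb E\big[F(\lambda G_t/t)\mathbf 1_{E_t}\big]\le\ln\Big(\mathbb E\big[e^{\lambda T_t}\mathbf 1_{E_t}\big]+\mathbb P(E_t^c)\Big)\longrightarrow\Lambda_K(\lambda).$$

**Step 3: general kernels.** Given a finite measurable partition of $\mathcal Z$, let $K'$ be obtained by averaging $\tilde K$ over products of cells. This kernel is bounded and has finite rank.

As an operator, $K'$ is a compression of $\tilde K$. By the min-max principle, its ordered positive eigenvalues, and the absolute values of its ordered negative ones, are at most those of $\tilde K$. The function $\phi$ decreases on $(-\infty,0]$, vanishes at $0$, and increases on $[0,1/2)$. Step 2 therefore bounds the value of $f(n)$ for $K'$ by $\Lambda_K(\lambda)$.

Replacing $K'$ by $\tilde K$ changes $f(n)$ by at most $\lambda n\iint|\tilde K-K'|\,dP\,dP$. This is arbitrarily small for a suitable partition. ∎

## Appendix B. Proof of Proposition 2

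If $C_K=0$, then $G=0$ almost surely and there is nothing to prove. We assume $C_K>0$.

**The Chernoff functional.** Define

$$H(M)=\inf_{\lambda>0}\frac{x+F(\lambda M)}\lambda .$$

Let $\pi$ be the uniform law on sign vectors. We use the classical dual formula (see Ahmadi-Javid, 2012)

$$H(M)=\max\big\{\mathbb E_\rho[\varepsilon^\top M\varepsilon]:\ \mathrm{KL}(\rho,\pi)\le x\big\}.\tag{8}$$

Here is a short proof. The inequality $\mathbb E_\rho h\le\mathrm{KL}(\rho,\pi)+\ln\mathbb E_\pi e^h$ gives "$\ge$". For the converse, consider the laws $\rho_\lambda\propto e^{\lambda\varepsilon^\top M\varepsilon}\pi$. If one of them has divergence $x$, it gives equality. Otherwise, by continuity, all have divergence below $x$. Their limit as $\lambda\to\infty$ is then admissible, and it attains $\max_\varepsilon\varepsilon^\top M\varepsilon\ge H(M)$.

Thus $H$ is nonnegative, convex and positively homogeneous. Neither $F$ nor $H$ changes when the $i$-th row and column change sign. By convexity, neither increases when this row and column are set to zero or, equivalently, deleted.

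**Reduction to the Poisson case.** We claim that there are constants $c,p\in(0,1]$ with $\bar n/(cpn)\le\gamma$ such that

$$\ln\mathbb E\big[e^{\lambda cnU_K^*}\,\big|\,Z\big]\le F(\lambda G)\quad\text{for all }\lambda>0,\tag{9}$$

$$\mathbb EF(\lambda pG/\bar n)\le\Lambda_K(\lambda)\quad\text{for }0<\lambda<1/(2L_K).\tag{10}$$

In the Poisson model, take $c=p=1$ and apply Theorem 1. Now consider the other two models.

*Proof of (9).* We combine subsampling, as in Kim et al. (2022), with a coupling of balanced and independent signs in the spirit of Tolstikhin et al. (2015). Work conditionally on $Z$, and let $(I_1,I_2)$ be the random partition. Draw uniform subsets $J_j\subset I_j$ of size $n$, and independently a sum $S$ of $2n$ Rademacher variables. Build $\varepsilon$ as follows.

- Put $+1$ on $J_1$, $-1$ on $J_2$, and independent Rademacher signs elsewhere.
- Flip $|S|/2$ uniformly chosen signs, taken in $J_2$ if $S>0$ and in $J_1$ if $S<0$.

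Given $J_1\cup J_2$ and $S$, the signs on $J_1\cup J_2$ are exchangeable with sum $S$. Hence $\varepsilon$ has law $\pi$.

Let $c=1-\mathbb E|S|/n\ge1-\sqrt{2/n}$, and condition on $(I_1,I_2,J_1,J_2)$. For $i\in J_1$ and $j\in J_2$, the mean of $\varepsilon_i\varepsilon_j$ is $-c$. By symmetry, pairs inside $J_1$ or inside $J_2$ share a common mean. It equals $cn/(n-1)$, because the means over all ordered pairs of distinct indices in $J_1\cup J_2$ add up to $\mathbb ES^2-2n=0$. All other pairs have mean zero.

The conditional mean of $\varepsilon^\top G\varepsilon$ is therefore $cn\,U(J_1,J_2)$. Averaging over $J_1,J_2$ gives

$$\mathbb E\big[\varepsilon^\top G\varepsilon\,\big|\,Z,I_1,I_2\big]=cn\,U_K^*,$$

and (9) follows from Jensen's inequality.

*Proof of (10).* Extend both samples to infinite i.i.d. sequences. Let $\bar G$ be the kernel matrix of the first $\bar n$ terms of each, so that $G$ is a principal submatrix of $\bar G$. Let $N_1,N_2$ be independent Poisson variables with mean $\bar n$, independent of the sequences. Put $N_0=\min(N_1,N_2,\bar n)$ and

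$$p=\frac{\mathbb E[N_0(N_0-1)]}{\bar n(\bar n-1)}\le p'=\frac{\mathbb E[N_0^2]}{\bar n^2}.$$

We have $\mathbb E[\bar n-N_0]\le2\mathbb E(\bar n-N_1)_+=\mathbb E|N_1-\bar n|\le\sqrt{\bar n}$. The number $p$ is the probability that a uniform $N_0$-subset contains two given indices, so a union bound gives $p\ge1-2/\sqrt{\bar n}$. In particular $cp\ge1-4/\sqrt n$, as required.

Let $\zeta$ be an independent sign with mean $p/p'$. Let $\Omega$ be the diagonal matrix equal to $1$ on a uniform $N_0$-subset of the first sample, to $\zeta$ on an independently drawn uniform $N_0$-subset of the second, and to $0$ elsewhere. Then $\mathbb E[\Omega\bar G\Omega\,|\,\bar G]=p\bar G$. Monotonicity and convexity of $F$ give

$$\mathbb EF(\lambda pG/\bar n)\le\mathbb EF(\lambda p\bar G/\bar n)\le\mathbb EF(\lambda\Omega\bar G\Omega/\bar n).$$

By sign invariance and exchangeability, the last expectation is the one obtained from the first $N_0$ terms of each sequence. It can only increase if we use the first $N_1$ and $N_2$ terms instead. These form a Poisson process with intensity $\bar nP$, so Theorem 1 gives (10).

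**The first bound.** Set $M=pG/\bar n$ and $W=H(M)$. By (9) and Chernoff's inequality,

$$q_{K,1-e^{-x}}\le\frac{H(G)}{cn}\le\gamma W .$$

Choose $1/\lambda=2L_K+\sqrt{C_K/(\beta x)}$. Since $F\ge0$, Markov's inequality and (10) give $F(\lambda M)\le\Lambda_K(\lambda)/\beta$ with probability at least $1-\beta$. On this event, by (2),

$$W\le\frac x\lambda+\frac{\lambda C_K}{\beta(1-2\lambda L_K)}=2\sqrt{\frac{C_Kx}\beta}+2L_Kx .$$

**The second bound.** By (10), $\mathbb EW\le Q_K(x)$. It remains to bound the variance of $W$. Let $\rho$ attain the maximum in (8), and put

$$a_i=\mathbb E_\rho\Big[\varepsilon_i\sum_jM_{ij}\varepsilon_j\Big],\qquad r_i^2=\sum_jM_{ij}^2 .$$

Then $\sum_ia_i=W$. Under $\pi$, the products $\varepsilon_i\varepsilon_j$, $j\ne i$, are independent Rademacher variables. The entropy inequality used for (8) thus gives

$$a_i\le\inf_{\lambda>0}\frac{x+\lambda^2r_i^2/2}\lambda=\sqrt{2x}\,r_i .$$

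In particular $W^2\le2xN\sum_ir_i^2$, so $W$ is square integrable.

Let $W^{(i)}$ be the value of $H$ after the $i$-th row and column of $M$ are set to zero. Monotonicity, and the admissibility of $\rho$ in (8), give $0\le W-W^{(i)}\le2a_i$. So all the $a_i$ are nonnegative, and

$$\sum_i(W-W^{(i)})^2\le4\sqrt{2x}\,W\max_ir_i .$$

In all three models,

$$\operatorname{Var}W\le\mathbb E\sum_i(W-W^{(i)})^2 .$$

For independent observations, this is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a Poisson process, it is the Poincaré inequality combined with the Mecke equation (Last and Penrose, 2017, Theorems 18.7 and 4.1).

Write $s^2=\operatorname{Var}W$ and $b=6R_K\sqrt x$. By Cauchy–Schwarz,

$$s^2\le b\,(\mathbb EW^2)^{1/2}\le b\,(Q_K(x)+s),$$

so $s\le b+\sqrt{bQ_K(x)}$. By Chebyshev's inequality, with probability at least $1-\beta$,

$$W\le Q_K(x)+\frac s{\sqrt\beta}\le\Big(\sqrt{Q_K(x)}+\sqrt{b/\beta}\Big)^2 .$$

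Both bounds on $W$ are deterministic, so we may use the smaller one. ∎

## Appendix C. Proofs of Proposition 3 and Theorem 5

**Proof of Proposition 3.** In each model $\mathbb EU_K=n\theta_K$ (FLLR, Appendix B). We claim that

$$\operatorname{Var}U_K\le4(nA_K+C_K).$$

In the Poisson model, the moment computation in Appendix D of FLLR gives the exact value $4nA_K+2C_K$.

In the other two models, use Hoeffding's orthogonal decomposition of $U_K/n$. Let $g(z)=\int\tilde K(z,\cdot)\,d(P_1-P_2)$, so that $\int g^2dP=A_K$. The linear part is twice the centered difference of the two sample means of $g$. Its variance is at most $4A_K/n$. With $C_{jl}=\iint\tilde K^2\,dP_j\,dP_l$, the three degenerate parts have total variance at most

$$\frac{2C_{11}}{n_1(n_1-1)}+\frac{2C_{22}}{n_2(n_2-1)}+\frac{4C_{12}}{n_1n_2}\le\frac{4C_K}{n^2}.$$

This proves the claim.

By Chebyshev's inequality, $U_K\ge n\theta_K-2\sqrt{(nA_K+C_K)/\beta_2}$ with probability at least $1-\beta_2$. By Proposition 2, $q_{K,1-\alpha}\le\gamma\Gamma_K(x,\beta_1)$ with probability at least $1-\beta_1$. Under (4), the test rejects when both events occur. ∎

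**Proof of Theorem 5.** The level was checked in Section 5.1. Fix an index attaining the infimum, and drop it from the notation. Put

$$u=\gamma\,\Gamma(x,\beta/2)+\sqrt{8C/\beta}.$$

By (5), Proposition 3 and the bound $A\le V\|K\diamond\Delta\|_2^2$, it suffices to show that

$$n\theta>u+\sqrt{8nV/\beta}\;\|K\diamond\Delta\|_2.\tag{11}$$

*Case 1.* As in FLLR, we use

$$2\theta=\|\Delta\|_2^2+\|K\diamond\Delta\|_2^2-\|\Delta-K\diamond\Delta\|_2^2$$

and

$$2\sqrt{\frac{8V}{n\beta}}\,\|K\diamond\Delta\|_2\le\|K\diamond\Delta\|_2^2+\frac{8V}{n\beta}.$$

So (11) holds if $\|\Delta\|_2^2>\|\Delta-K\diamond\Delta\|_2^2+2u/n+8V/(n\beta)$. The first bound in $\Gamma$ gives $u\le2\gamma\big((1+\sqrt x)\sqrt{2C/\beta}+Lx\big)$. Hence (6) is sufficient.

*Case 2.* Here $\theta=\|K\diamond\Delta\|_2^2=\|\Delta\|_2^2-\|\Delta-\Pi_S\Delta\|_2^2$. So (11) holds if $\sqrt{n\theta}>\sqrt u+\sqrt{8V/\beta}$. The second bound in $\Gamma$, Example 1 and $Q_D(x)\ge2\sqrt{Dx}$ give

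$$\frac{\sqrt u+\sqrt{8V/\beta}}{\sqrt{\gamma VQ_D(x)}}\le1+\Big(\frac{6R}{\beta V\sqrt D}\Big)^{1/2}+\Big(\frac2{\beta x}\Big)^{1/4}+\frac2{\sqrt\beta\,(Dx)^{1/4}}\le1+\eta .$$

Hence (7) is sufficient. ∎

## Appendix D. Proof of Proposition 4

Put $a=\beta/(1-\epsilon)\le\epsilon$, so that $ae^{-a}>\beta$. Put $D=\lceil x^2\rceil$ and $\tau=2(1-\epsilon)\sqrt{(2D+1)x/\beta}$.

Let $\nu$ be the Lebesgue measure on a disjoint union of intervals $B_0,\dots,B_D$ of length $1$ and $B_1',\dots,B_D'$ of length $a/(nD)$. Let $\varphi_k$ and $\psi_k$ be the $\mathbb L^2$-normalized indicators of $B_k$ and $B'_k$. For $n\ge\tau$, take

$$K=\varphi_0\otimes\varphi_0+\sum_{k=1}^D(\varphi_k\otimes\psi_k+\psi_k\otimes\varphi_k),\qquad s_1,s_2=\frac{1\pm\sqrt{\tau/n}\,\varphi_0}2 .$$

Then $V=L_K=1$, $C_K=2D+1$ and $n\theta_K=nA_K=\tau$.

With probability $ae^{-a}$, exactly one pooled point falls in $\bigcup_kB_k'$. Condition on this event and on the interval $B'_k$ containing the point. For a sign vector $e$, let $e_*$ be the sign of this point, and let $S_l(e)=n^{-1/2}\sum_{Z_i\in B_l}e_i$. With $b=2\sqrt{D/a}$,

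$$\frac{e^\top Ge}n+\frac{|Z\cap B_0|}n=S_0(e)^2+b\,e_*S_k(e).$$

Let $n\to\infty$ with $x$ fixed, and let $z_\alpha$ be the standard Gaussian $(1-\alpha)$ quantile. For the bootstrap signs, $S_0^2\ge0$ and the central limit theorem show that the conditional $(1-\alpha)$ quantile of the right-hand side is at least $bz_\alpha+o_{\mathbb P}(1)$. For the observed signs, the right-hand side converges in law to $(g+\sqrt\tau)^2+bg'$, with $g,g'$ independent standard Gaussian. Therefore

$$\liminf_{n\to\infty}\mathbb P_{s_1,s_2}(\Phi_{K,\alpha}=0)\ge ae^{-a}\;\mathbb P\big((g+\sqrt\tau)^2+bg'<bz_\alpha\big).$$

As $x\to\infty$, we have $z_\alpha\sim\sqrt{2x}$, $\tau\to\infty$ and $\tau/(bz_\alpha)\to\sqrt{1-\epsilon}<1$. The last probability thus tends to $1$, and the lower bound eventually exceeds $\beta$. ∎

## Appendix E. Proof of Theorem 6

The argument follows the Gaussian lower bounds of Spokoiny (1996) and Baraud (2002) in spirit, while keeping track of the constant. Put $\delta=(1-\alpha-\beta)/2$ and $\tau_m=(1-\epsilon)Q_{D_m}(x_m)$. Suppose that, for infinitely many $n$, some level $\alpha$ test $\Psi_n$ has power at least $1-\beta$ at all the alternatives in the statement.

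**Step 1: Gaussian limit.** Concatenate orthonormal bases of the $S_m$ into a vector $\varphi$. For a fixed vector $h$, let $\Delta_h=\sqrt{V/n}\,h^\top\varphi$ and $s_1,s_2=(V\pm\Delta_h)/2$. These intensities are positive for large $n$. The log-likelihood ratio with respect to $h=0$ is

$$\sum_i\ln\Big(1+\frac{\varepsilon_i^0\Delta_h(Z_i)}V\Big)=h^\top Y_n-\frac{|h|^2}2+o_{\mathbb P}(1),\qquad Y_n=\frac1{\sqrt{nV}}\sum_i\varepsilon^0_i\varphi(Z_i).$$

Under $h=0$, $Y_n$ converges in law to a standard Gaussian vector $Y$, whose blocks we denote by $Y^m$.

Extract a subsequence along which $(\Psi_n,Y_n)$ converges in law to some $(\Psi,Y)$ under $h=0$, and let $\psi(Y)=\mathbb E[\Psi|Y]$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the power of $\Psi_n$ at $h$ converges to $\mathbb E\psi(Y+h)$, for every $h$. Hence $\mathbb E\psi(Y)\le\alpha$, and $\mathbb E\psi(Y+h)\ge1-\beta$ whenever $h$ lies in block $m$ and $|h|^2=\tau_m$.

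**Step 2: reduction to one block.** Let $\psi_m(Y^m)=\mathbb E[\psi(Y)|Y^m]$ and $E_m=\{\psi_m\ge\alpha+\delta\}$. For $h$ as above, $\mathbb E\psi_m(Y^m+h)\ge1-\beta$, so

$$\mathbb P(Y^m+h\in E_m)\ge\delta .$$

The blocks are independent. By the Chebyshev and Bessel inequalities,

$$\delta^2\sum_m\mathbb P(Y^m\in E_m)\le\sum_m\operatorname{Var}\psi_m(Y^m)\le\operatorname{Var}\psi(Y)\le\alpha=\sum_me^{-x_m}.$$

Some $m$ therefore satisfies $\mathbb P(Y^m\in E_m)\le e^{-x_m}/\delta^2$. Fix it, write $D,x,\tau$ for $D_m,x_m,\tau_m$, and put $Q=Q_D(x)$.

**Step 3: the chi-square test.** Put $y=(1-\epsilon/2)x$ and $t=Q_D(y)$. We take $x_0\ge2$, so that $y\ge1$. By (3), $t\ge2\sqrt D$ and $1+t/D\le5y$.

The density $f_D$ of $\chi^2_D$ decreases on $[D,\infty)$ and satisfies $f_D(D+t)=f_D(D)\,e^{-y}/(1+t/D)$. Stirling's formula gives $f_D(D)\ge1/(5\sqrt D)$. Hence

$$\mathbb P\big(|Y^m|^2\ge D+t-\sqrt D\big)\ge\sqrt D\,f_D(D+t)\ge\frac{e^{-y}}{25y}\ge\frac{e^{-x}}{\delta^2},$$

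where the last inequality holds for $x_0$ large enough in terms of $\epsilon$ and $\delta$.

When $h$ is uniform on the sphere $|h|^2=\tau$, the likelihood ratio of the mixture is increasing in $|Y^m|$. Comparing the above rejection region with $E_m$, the Neyman–Pearson lemma gives

$$\mathbb P\big(|Y^m+h|^2\ge D+t-\sqrt D\big)\ge\delta .$$

By (3), the variable $|Y^m+h|^2$ has mean $D+\tau$ and variance $2D+4\tau\le5Q^2/(2x)$. Concavity of $Q_D$ gives $t-\tau\ge\epsilon Q/2$. Moreover, $\sqrt D\le Q/(2\sqrt x)\le\epsilon Q/4$ once $x\ge4/\epsilon^2$. Chebyshev's inequality then yields $\delta\le40/(\epsilon^2x)$, which is false when $x_0>40/(\epsilon^2\delta)$. ∎
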